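# Faster nonlinear primal-dual methods in entropic geometry: near-optimal complexity with black-box proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear primal-dual hybrid gradient (PDHG) methods access a saddle-point problem only through matrix-vector products and Bregman proximal steps. Darbon and Langlois proved that they converge at rate $O(1/T^2)$ when one of the two functions is relatively strongly convex. When both are, $O(\kappa\log(1/\epsilon))$ iterations suffice, where $\kappa$ is the condition number. We improve both bounds polynomially, with the same oracles and the same operator norm, when one variable has the entropic geometry and the other is entropic or of Euclidean type. A deterministic method attains the rate $O(\log T/T^3)$ in the first case. In the second it needs $O(\kappa^{2/3}\log^{1/3}(2\kappa)\log(2/\epsilon))$ iterations after an initial phase. The two convex functions are otherwise arbitrary, and neither they nor the matrix are known to the method. We also prove that deterministic methods need $\Omega(\kappa^{2/3}\log(1/\epsilon)/\log\kappa)$ proximal steps for small $\epsilon$. All bounds count oracle calls, not arithmetic operations.

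**Keywords:** saddle-point problems, primal-dual splitting, Bregman divergences, oracle complexity, matrix games.

## 1 Introduction

### Overview

Nonlinear PDHG methods solve
$$\min_x\max_y\ \mathcal L(x,y),\qquad \mathcal L(x,y)=g(x)+\langle y,Ax\rangle-h^*(y),\tag{1}$$
using four operations: products with $A$ and $A^\top$, and Bregman proximal steps for $g$ and $h^*$. Let $L$ bound the norm of $A$ in the chosen geometry, and let $\gamma_g,\gamma_h$ be the strong convexity moduli of $g,h^*$ relative to the Bregman functions.

The main result of Darbon and Langlois [7, Propositions 4.1–4.4] has two parts. If one modulus $\gamma$ is positive, the gap after $T$ iterations is $O(L^2/(\gamma T^2))$. If both are positive, accuracy $\epsilon$ takes $O(\kappa\log(1/\epsilon))$ iterations, where
$$\kappa=\max\{1,\,L/\sqrt{\gamma_g\gamma_h}\}.$$
These orders are optimal in Hilbert spaces [18, 21]. Both applications in [7], however, use the entropy on a simplex, where those lower bounds do not apply.

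As an example, let $H$ be the negative entropy, let $|A_{ij}|\le\kappa$, and consider the game
$$\min_{x\in\Delta_n}\max_{y\in\Delta_m}\ H(x)+g_0(x)+\langle y,Ax\rangle-H(y)-h_0(y).\tag{2}$$
The convex functions $g_0,h_0$ encode private costs and constraints of the players, who only answer proximal queries. The method of [7] takes $O(\kappa)$ iterations per halving of the error. We show that the correct order is $\kappa^{2/3}$, up to powers of $\log\kappa$.

### Related work

Accelerated PDHG methods are due to Chambolle and Pock [5]. Non-Euclidean versions appeared in [9, 6], and [7] accelerated them with general Bregman functions in both variables.

Two recent lines of work beat the classical rates in $\ell_1$ geometry. In the first, the matrix is unknown and the functions are known. Karmarkar, O'Carroll and Sidford [10, 11] solve simplex-simplex and ball-simplex games with $\tilde O(\epsilon^{-2/3})$ products, which is nearly optimal [12, 20]. They solve coupled subproblems over the two sets at no charge, so their bound does not control the number of proximal steps.

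In the second, a function with a Euclidean Lipschitz gradient is minimized over an $\ell_1$ ball. This corresponds to $A=I$ and a known $g$. Ouyang [17] obtained the rate $O(1/T^3)$ for quadratics. Loginov et al. [13] obtained $\tilde O(1/T^3)$ in general, together with strongly convex versions and lower bounds; see also [14]. Applied to $h\circ A$, these bounds involve the spectral norm of $A$, which can be $\sqrt n$ times larger than $L$.

To our knowledge, the orders in [7] remain the best published ones when $A$, $g$ and $h^*$ are all given by oracles.

We borrow several ideas:

- Cuts built from decoupled proximal steps come from projective splitting [8, 1]. Their aggregation is an accuracy certificate [15].
- Gaussian integration by parts controls the movement of Steiner points in [3]. In [13] it is combined with deep cuts.
- The bound on the Frobenius norm of $A$ in local entropic norms, and its use to learn $A$, come from [10, 11].
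- Our weight update is modelled on online covering [4].
- The lower bound splits a chain between two functions, as in [2, 19], and repeats it at shrinking scales, as in [16].

### Our contributions

The table summarizes the results. Here $\Theta\ge1$ bounds the initial Bregman distances, normalized as in Section 4.2 in the last row, and
$$\Gamma(s)=s^{2/3}\log^{1/3}(2s).$$

| Positive moduli | Quantity | Darbon and Langlois | This paper |
|---|---|---|---|
| none | gap | $L\Theta/T$ | $L\Theta^2\sqrt{\log T}/T^{3/2}$ |
| one | gap | $L^2\Theta/(\gamma T^2)$ | $L^2\Theta^3\log T/(\gamma T^3)$ |
| both | iterations | $\kappa\log(\Theta/\epsilon)$ | $\Gamma(\kappa\Theta)+\Gamma(\kappa)\log(2/\epsilon)$ |

Proposition 4.3 shows that the coefficient of $\log(1/\epsilon)$ in the last row is optimal up to a factor $O(\log^{4/3}\kappa)$.

The new ingredient is the point at which the proximal steps are taken. It is the mean of a perturbed Bregman projection onto the previous cuts. The Gaussian perturbation is assembled from products already computed, and a growing linear penalty keeps all these points below one vector of bounded mass. The second property makes the local norms monotone along the run, so every product remains useful.

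Throughout, $\Delta_n$ is the probability simplex and $H(x)=\sum_jx_j\log x_j$. Inequalities, maxima, quotients and logarithms of vectors are coordinatewise. Constants in $O(\cdot)$ are absolute in all results proved here.

## 2 Setup

### Assumptions

- **(H1)** The primal set is $X=\Delta_n$, with the norm $\|\cdot\|_1$ and the Bregman function $\phi_X=H$.
- **(H2)** One of two cases holds.
  - *Simplex case:* $Y=\Delta_m$, $\|\cdot\|_Y=\|\cdot\|_1$ and $\phi_Y=H$.
  - *Euclidean case:* $Y\subseteq\mathbb R^m$ is closed and convex with nonempty interior, and $\|\cdot\|_Y=\|\cdot\|_2$. The function $\phi_Y$ has domain $Y$ and is continuous there, essentially smooth and 1-strongly convex. Its Bregman divergence is jointly convex.
- **(H3)** The functions $g,h^*$ are proper, lower semicontinuous and convex. Their domains lie in $X,Y$ and meet the relative interiors of these sets. Problem (1) has a saddle point $z_s=(x_s,y_s)$.
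- **(H4)** A number $L>0$ is known with $|\langle y,Ax\rangle|\le L\|x\|_1\|y\|_Y$ for all $x\in\mathbb R^n$, $y\in\mathbb R^m$.
- **(H5)** Numbers $\gamma_g,\gamma_h\ge0$ are known for which $g-\gamma_g\phi_X$ and $h^*-\gamma_h\phi_Y$ are convex.

Let $D_X,D_Y$ be the Bregman divergences; both are jointly convex. Put $Z=X\times Y$, with relative interior $Z^\circ$. A method may multiply vectors by $A$ or $A^\top$, and it may request
$$\operatorname*{arg\,min}_x\{g(x)+\langle v,x\rangle+D_X(x,\bar x)/\tau\}$$
or the analogous point for $h^*$. It has no other access to $A,g,h^*$. Computations on known quantities are exact and free.

For $z=(x,y)$ let $Jz=(A^\top y,-Ax)$, so that $J$ is skew-symmetric. Define
$$G(z)=g(x)+h^*(y),\qquad \mathcal G(z',z)=\mathcal L(x',y)-\mathcal L(x,y'),\qquad D_\gamma=\gamma_gD_X+\gamma_hD_Y .$$
Note that $\mathcal G(\cdot,z_s)\ge0$.

We call weights $P,Q>0$ *admissible* if $P\ge1$ and, in the simplex case, $Q\ge1$. For such weights set
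$$D=PD_X+QD_Y,\qquad \|z\|^2=P\|x\|_1^2+Q\|y\|_Y^2,\qquad \Lambda=L/\sqrt{PQ}.$$
Pinsker's inequality, (H2) and (H4) give
$$D(z',z)\ge\tfrac12\|z'-z\|^2,\qquad |\langle Jz,z'\rangle|\le\Lambda\|z\|\|z'\|.\tag{3}$$

One call to each proximal oracle produces an affine upper bound on the gap.

**Lemma 2.1.** *For $\bar z\in Z^\circ$ and $\tau>0$, let*
$$\hat z=\operatorname*{arg\,min}_z\{G(z)+\langle J\bar z,z\rangle+D(z,\bar z)/\tau\},\tag{4}$$
$$\ell(u)=\tfrac1\tau\big[D(u,\bar z)-D(u,\hat z)-D(\hat z,\bar z)\big]-\langle J(\hat z-\bar z),u-\bar z\rangle.\tag{5}$$
*Then $\hat z\in Z^\circ$, the function $\ell$ is affine on $Z$, and $\mathcal G(\hat z,u)+D_\gamma(u,\hat z)\le\ell(u)$ for all $u\in\operatorname{dom}G$.*

Let $I$ index the entropic coordinates: those of $x$, and in the simplex case also those of $y$. For a positive $w\in\mathbb R^I$ write $|w|=\sum_jw_j$. Let $\Omega(w)$ be the diagonal matrix with entries $w_j/P$ on the coordinates of $x$. On the coordinates of $y$ its entries are $w_i/Q$ in the simplex case and $1/Q$ in the Euclidean case.

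**Lemma 2.2.** *Let $z,\bar z\in Z^\circ$, let $w\ge\bar z_I$, and write $\Omega=\Omega(w)$.*

*(a) If also $w\ge z_I$, then $\langle v,z-\bar z\rangle^2\le2D(z,\bar z)\,v^\top\Omega v$ for all $v$.*

*(b) Let $o$ equal $(z_I-2\bar z_I)_+$ on $I$ and zero elsewhere, and let $d=z-\bar z-o$. Then $d^\top\Omega^{-1}d\le4D(z,\bar z)$ and $\|o\|\le2D(z,\bar z)$.*

*(c) We have $\operatorname{tr}(J^\top\Omega J\Omega)\le2\Lambda^2|w|^2$. If $bb^\top\preceq\Omega$, then $\|b\|^2\le|w|$.*

Both lemmas are proved in Appendix A.

## 3 The basic method

The input consists of $z_0\in Z^\circ$, admissible weights, a radius $R\ge1$ and an integer $K\ge2$. Put $B=\{u\in Z:D(u,z_0)\le R\}$, $w_0=(z_0)_I$, and
$$\mu=\frac{7R}K,\quad \lambda=\sqrt{12\log K},\quad \eta=\frac1{15\Lambda\sqrt R},\quad \tau=\frac{\eta}{4\lambda\sqrt\mu},\quad \theta=\frac{2\mu}\tau.$$
These choices give
$$\theta\le8000\,\frac{\Lambda R^2\sqrt{\log K}}{K^{3/2}}.\tag{6}$$

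The method generates affine functions $\ell_s$ and vectors $b_s$. From them define
$$C_k=\{u\in Z:\ell_s(u)\ge\theta\text{ for all }s<k\},$$
$$F_k(u;w,\xi)=D(u,z_0)+\langle\log(w/w_0),u_I\rangle-\eta\sum_{s<k}\xi_s\langle Jb_s,u-z_0\rangle .$$
Here $\xi=(\xi_0,\dots,\xi_{K-1})$ is a standard Gaussian vector. It only appears under expectations, so the method is deterministic. Iteration $k=0,1,\dots$ has four steps.

1. **Proximal step.** Compute $\hat z_k$ and $\ell_k$ from (4) and (5) with $\bar z=z_k$.

2. **Stopping test.** If $\max_{u\in B}\min_{s\le k}\ell_s(u)\le\theta$, choose a probability vector $\pi$ with $\sum_s\pi_s\ell_s\le\theta$ on $B$, and return $\tilde z=\sum_s\pi_s\hat z_s$.

3. **New direction.** Split $\hat z_k-z_k=d_k+o_k$ as in Lemma 2.2(b). With $\Omega_k=\Omega(w_k)$, set
$$a_k=\Omega_k^{-1}d_k,\qquad S_k=\Omega_k-\sum_{s<k}b_sb_s^\top,\qquad b_k=\frac{S_ka_k}{\sqrt{a_k^\top S_ka_k}}.$$
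Take $b_k=0$ if the denominator vanishes. Compute $Jb_k$.

4. **New center.** Set
$$w_{k+1}=\operatorname*{arg\,max}_{w\ge w_k}\Big\{\mathbb E\min_{u\in C_{k+1}}F_{k+1}(u;w,\xi)-|w|\Big\},\qquad z_{k+1}=\mathbb E\operatorname*{arg\,min}_{u\in C_{k+1}}F_{k+1}(u;w_{k+1},\xi).$$

An iteration calls each proximal oracle once and uses at most three products with each of $A$ and $A^\top$.

**Proposition 3.1.** *Assume (H1)–(H5). Then:*

*(a) The method is well defined and returns a point $\tilde z\in Z^\circ\cap\operatorname{dom}G$ within $K$ iterations.*

*(b) Every $u\in B\cap\operatorname{dom}G$ satisfies $\mathcal G(\tilde z,u)+D_\gamma(u,\tilde z)\le\theta$.*

*(c) If $D(z_s,z_0)\le R/2$, then every $u\in\operatorname{dom}G$ satisfies*
$$\mathcal G(\tilde z,u)+D_\gamma(u,\tilde z)\le\theta\max\{1,\,2D(u,z_0)/R\}.$$

The proof is in Appendix B.

## 4 Accelerated methods

We now run the basic method in stages. Two elementary facts count the iterations. For $s\ge1$ and an absolute constant $c$, the least $K\ge2$ with $K^{3/2}/\sqrt{\log K}\ge cs$ is $O(\Gamma(s))$. Also, a sum of values of $\Gamma$ over a geometric progression in $[1,\infty)$ with ratio at least $\sqrt2$ is at most a constant times its largest term.

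### 4.1 Strongly convex or smooth problems

Let $\gamma$ be one of $\gamma_g,\gamma_h$, and suppose $0<\gamma\le L$. The upper bound can always be arranged by decreasing the modulus. Fix $(x_0,y_0)\in Z^\circ$ and $\Theta\ge1$ such that $z_s$ belongs to
$$U=\{(x,y)\in\operatorname{dom}G:\ D_X(x,x_0)\le\Theta,\ D_Y(y,y_0)\le\Theta\}.$$

We describe the case $\gamma=\gamma_h$. For $\gamma=\gamma_g$, exchange the roles of the two variables and of $P,Q$.

Let $y^{(0)}=y_0$. Stage $j\ge0$ starts the basic method at $(x_0,y^{(j)})$ with $P=1$, $Q=2^j$, $R=4\Theta$, and the least $K$ for which $\theta\le\gamma\Theta2^{-j-1}$. Its output is $z^{(j+1)}=(x^{(j+1)},y^{(j+1)})$. After $M$ stages, return
$$\tilde z=\sum_{j<M}4^jz^{(j+1)}\Big/\sum_{j<M}4^j .$$

**Proposition 4.1.** *Assume (H1)–(H5). Let $0<\epsilon\le\gamma\Theta$ and $M=\lceil\log_2(2\gamma\Theta/\epsilon)\rceil$. Then $\sup_{u\in U}\mathcal G(\tilde z,u)\le\epsilon$, and the total number of iterations is*
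$$O\big(\Gamma(L\Theta^{3/2}/\sqrt{\gamma\epsilon})\big).$$

This is the rate $O(L^2\Theta^3\log T/(\gamma T^3))$. The proof is in Appendix C.

### 4.2 Smooth and strongly convex problems

Suppose $\gamma_g,\gamma_h>0$. Let $\gamma_0=\min\{\gamma_g,\gamma_h\}$ in the simplex case and $\gamma_0=\gamma_g$ in the Euclidean case. Put $\mathcal D=D_\gamma/\gamma_0$. Fix $z^{(0)}\in Z^\circ$ and $\Theta\ge\max\{1,\mathcal D(z_s,z^{(0)})\}$.

With $\Theta_j=2^{-j}\Theta$, stage $j$ starts the basic method at $z^{(j)}$ with
$$R=\max\{1,\Theta_j\},\qquad (P,Q)=\frac{R}{\gamma_0\Theta_j}(\gamma_g,\gamma_h),$$
and the least $K$ for which $\theta\le\gamma_0\Theta_j/2$. Its output is $z^{(j+1)}$.

**Proposition 4.2.** *Assume (H1)–(H5). Then $\mathcal D(z_s,z^{(j)})\le\Theta_j$ for all $j$. For $0<\epsilon\le1$, the number of iterations performed until $\Theta_j\le\epsilon$ is*
$$O\Big(\Gamma(\kappa\Theta)+\kappa^{2/3}\log^{1/3}(2\kappa)\,\log\frac2\epsilon\Big).$$

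The proof is also in Appendix C.

### 4.3 Optimality of the linear rate

The next result applies to each case of (H2), with $\phi_Y=\frac12\|\cdot\|_2^2$ in the Euclidean case.

**Proposition 4.3.** *Let $\kappa\ge128$. There are $A$, $g$ and $z_0$, with $m,n=O(\kappa^{2/3})$, that have the following property. Take any deterministic method that knows $A$ and $g$ and makes $T\ge1$ calls to the proximal oracle of $h^*$. Then some $h^*$ satisfies (H1)–(H5) with $L=\kappa$, $\gamma_g=\gamma_h=1$ and $\mathcal D(z_s,z_0)\le1$, while the output $\tilde z$ satisfies*
$$\mathcal D(z_s,\tilde z)\ge\kappa^{-15-160T/\kappa^{2/3}}.$$
*In particular, accuracy $\epsilon\le\kappa^{-30}$ requires $T\ge\kappa^{2/3}\log(1/\epsilon)/(320\log\kappa)$.*

The proof is in Appendix D.

## 5 Applications to machine learning

### 5.1 $\ell_1$-constrained logistic regression

Following [7], represent the $\ell_1$ ball by a simplex and take $h(v)=\frac1m\sum_i\log(1+e^{v_i})$. The function $g$ may include any further penalty or constraint allowed by (H3). With $\phi_Y=h^*/(4m)$, the divergence $D_Y$ is a multiple of a sum of binary relative entropies. The Euclidean case therefore holds, with $\gamma_h=4m$ and $L$ equal to the largest Euclidean column norm of $A$.

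Let $x_0$ be uniform and $y_0=\nabla h(0)$. For $x\in X$ and $y=\nabla h(Ax)$, conjugacy gives
$$\gamma_hD_Y(y,y_0)=D_h(0,Ax)\le L^2/(2\gamma_h).$$
Now multiply the variable $y$ by $\gamma_h/L$ and the function $\phi_Y$ by $(\gamma_h/L)^2$. The new norm bound and the new modulus both equal $L^2/(4m)$, and all the points $y$ above have divergence at most $1/2$ from $y_0$.

For $n\ge3$, Proposition 4.1 thus applies with $\Theta=\log n$. Testing the gap at $(x_s,\nabla h(A\tilde x))$ bounds the objective error by
$$O\big(L^2\log^3n\,\log T/(mT^3)\big).$$

### 5.2 Matrix games with entropy regularization

Consider (2) with $m,n\ge2$ and any $g_0,h_0$ for which (H3) holds. From the uniform strategies we may take $\Theta=\log(mn)$. By Proposition 4.2, the sum of the two relative entropies from the equilibrium is at most $\epsilon$ after
$$O\big(\Gamma(\kappa\log(mn))+\Gamma(\kappa)\log(2/\epsilon)\big)$$
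proximal queries and products.

## 6 Discussion

In entropic geometry, the oracles of nonlinear PDHG support polynomially faster convergence than the method itself guarantees. For linear convergence, the exponent $2/3$ of the condition number is optimal among deterministic methods.

The results have three limitations. They cover the geometries (H1)–(H2) and not every space treated in [7]; the Hilbert space lower bounds make some restriction necessary. The centers are Gaussian means of solutions of convex programs and the constants are large, so we claim no gain in running time. Finally, a factor $\log^{4/3}\kappa$ separates our upper and lower bounds, and the lower bound does not cover randomized methods.

## Appendices

### A Proofs of Lemmas 2.1 and 2.2

We use the standard three-point inequality in the following form.

**Fact A.1.** *Let $f$ be proper, lower semicontinuous and convex, with domain contained in $Z$ and meeting $Z^\circ$. Suppose $f-c_1\phi_X-c_2\phi_Y$ is convex for some $c_1,c_2>0$. Then $f$ has a unique minimizer $\hat z$, it lies in $Z^\circ$, and*
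$$f(z)\ge f(\hat z)+c_1D_X(x,\hat x)+c_2D_Y(y,\hat y)\qquad(z\in Z).$$

*Proof.* Strong convexity gives existence and uniqueness. Write $f=f_0+\varphi$ with $\varphi=c_1\phi_X+c_2\phi_Y$. From a relative boundary point of $Z$ in $\operatorname{dom}f$, move toward a point of $Z^\circ\cap\operatorname{dom}f$. The initial slope of $\varphi$ is $-\infty$ and that of $f_0$ is less than $+\infty$. Hence $\hat z\in Z^\circ$. Optimality then gives $f_0(z)-f_0(\hat z)\ge-\langle\nabla\varphi(\hat z),z-\hat z\rangle$, which is the claim. ∎

**Proof of Lemma 2.1.** The difference $D(u,\bar z)-D(u,\hat z)$ is affine in $u$. Fact A.1 applied to (4) gives $\hat z\in Z^\circ$ and
$$G(\hat z)-G(u)+\langle J\bar z,\hat z-u\rangle+D_\gamma(u,\hat z)\le\tfrac1\tau\big[D(u,\bar z)-D(u,\hat z)-D(\hat z,\bar z)\big].$$
We have $\mathcal G(\hat z,u)=G(\hat z)-G(u)+\langle J\hat z,\hat z-u\rangle$. Add $\langle J(\hat z-\bar z),\hat z-u\rangle$ to both sides of the inequality. By skew symmetry this term equals $-\langle J(\hat z-\bar z),u-\bar z\rangle$. ∎

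**Proof of Lemma 2.2.** For $j\in I$ let $t_j=(z_j-\bar z_j)^2/\max\{z_j,\bar z_j\}$. By Taylor's formula, the relative entropy of an entropic block is at least $\frac12\sum_jt_j$, summed over that block.

(a) It follows that $(z-\bar z)^\top\Omega^{-1}(z-\bar z)\le2D(z,\bar z)$. Apply the Cauchy–Schwarz inequality.

(b) Considering $z_j\le2\bar z_j$ and $z_j>2\bar z_j$ separately gives $d_j^2/\bar z_j\le2t_j$ and $o_j\le t_j$. Sum these inequalities. Use $w\ge\bar z_I$, strong convexity on a Euclidean block, and the fact that the weight of an entropic block is at least its square root.

(c) Note that $|w|\ge1$. The trace equals $\frac2{PQ}\sum_{ij}w_iw_jA_{ij}^2$ in the simplex case and $\frac2{PQ}\sum_jw_j\|A_{\cdot j}\|_2^2$ in the Euclidean case. By (H4), both are at most $2\Lambda^2|w|^2$. If $bb^\top\preceq\Omega$, then $b^\top\Omega^{-1}b\le1$, and Cauchy–Schwarz gives $\|b\|^2\le|w|\,b^\top\Omega^{-1}b$. ∎

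### B Proof of Proposition 3.1

Let $u_k(\xi)$ and $\psi_k(\xi)$ be the minimizer and the minimum of $F_k(\cdot;w_k,\xi)$ over $C_k$. Thus $z_k=\mathbb Eu_k$ and $\psi_0=0$. Write $r_s=Jb_s$.

**Part 1. The method is well defined.** The set $B$ is compact and convex, so the minimax theorem supplies $\pi$ in step 2. If the test fails, some point of $B$ satisfies all the cuts strictly. Moving it slightly toward $z_0$ shows that $C_{k+1}$ meets $Z^\circ$.

By Fact A.1, the minimizers in step 4 are then unique and lie in $Z^\circ$. By strong convexity they are Lipschitz in $\xi$ and in $\log w$. So their means exist and lie in $Z^\circ$. The minimum is continuously differentiable in these parameters, and
$$\partial_{\xi_s}\psi_k=-\eta\langle r_s,u_k-z_0\rangle\qquad(s<k).\tag{7}$$

As a function of $\log w$, the objective in step 4 is strictly concave. Its gradient is $\mathbb Eu_I-w$, where $u$ is the inner minimizer. Since $0\le u_I\le1$, there is a unique maximizer, and its optimality conditions read
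$$w_{k+1}=\max\{w_k,(z_{k+1})_I\}.\tag{8}$$
In particular $(z_k)_I\le w_k$ and $\Omega_k\preceq\Omega_{k+1}$.

If $S_k\succeq0$, then $b_kb_k^\top\preceq S_k$ by Cauchy–Schwarz. Induction gives
$$\sum_{s\le k}b_sb_s^\top\preceq\Omega_k.\tag{9}$$
Put $c_s=\langle a_k,b_s\rangle$ for $s\le k$. Then $c_kb_k=S_ka_k$ and $c_k^2=a_k^\top S_ka_k$. Together with Lemma 2.2(b), this yields
$$d_k=\sum_{s\le k}c_sb_s,\qquad \sum_{s\le k}c_s^2=d_k^\top\Omega_k^{-1}d_k\le4D(\hat z_k,z_k).\tag{10}$$

In Parts 2–5 we suppose that the test fails for all $k<K$ and derive a contradiction. Fix $u^*\in B\cap C_K$.

**Part 2. One increment of the minimum.** Let $\nu_k=\log(w_{k+1}/w_k)\ge0$. Then $\psi_{k+1}-\psi_k=\delta_k-\alpha_k$, where
$$\delta_k=F_k(u_{k+1};w_k,\xi)-\psi_k+\langle\nu_k,(u_{k+1})_I\rangle,\qquad \alpha_k=\eta\xi_k\langle r_k,u_{k+1}-z_0\rangle .$$
Since $C_{k+1}\subseteq C_k$, Fact A.1 gives
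$$\delta_k\ge D(u_{k+1},u_k)+\langle\nu_k,(u_{k+1})_I\rangle\ge0.$$
By (8) and $t\ge1-e^{-t}$, we have $\langle\nu_k,(z_{k+1})_I\rangle=\langle\nu_k,w_{k+1}\rangle\ge|w_{k+1}|-|w_k|$. Jensen's inequality for the jointly convex function $D$ now gives
$$\mathbb E\delta_k\ge D(z_{k+1},z_k)+|w_{k+1}|-|w_k|.\tag{11}$$

To bound $\alpha_k$, fix all coordinates of $\xi$ except $\xi_k$. Let $u,u'$ be the values of $u_{k+1}$ at $\xi_k=t,t'$. Two applications of Fact A.1 give
$$D(u,u')+D(u',u)\le\eta(t'-t)\langle r_k,u'-u\rangle .$$
With Lemma 2.2(a), this implies
$$0\le\frac{\langle r_k,u'-u\rangle}{t'-t}\le\eta\,r_k^\top\Omega(\max\{u_I,u_I'\})\,r_k .$$
Hence $\langle r_k,u_{k+1}\rangle$ is Lipschitz in $\xi_k$, with derivative in $[0,\eta\,r_k^\top\Omega((u_{k+1})_I)r_k]$ almost everywhere.

Let $\mathbb E_k$ denote integration in $\xi_k$ alone. We use Gaussian integration by parts, $\mathbb E_k[\xi_kf]=\mathbb E_k[\partial_{\xi_k}f]$. Since $\Omega(\cdot)$ is affine and (8) holds, we obtain
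$$\mathbb E_k\alpha_k\ge0,\qquad \mathbb E\alpha_k\le\beta_k:=\eta^2r_k^\top\Omega_{k+1}r_k.\tag{12}$$

**Part 3. The total budget.** By (9) and Lemma 2.2(c),
$$\sum_{s\le k}\beta_s\le\eta^2\operatorname{tr}(J^\top\Omega_{k+1}J\Omega_{k+1})\le\frac{2|w_{k+1}|^2}{225R}.\tag{13}$$
Admissibility and $\log t\le t/e$ give, for every positive $w$,
$$\langle\log(w/w_0),u_I^*\rangle=\sum_{j\in I}u_j^*\log\frac{u_j^*}{w_{0,j}}+\sum_{j\in I}u_j^*\log\frac{w_j}{u_j^*}\le R+\frac{|w|}e.\tag{14}$$
Comparison with $u^*$ therefore gives $\mathbb E\psi_{k+1}\le2R+|w_{k+1}|/e$. Summing the increments and using (11), (12) and $|w_0|\le2$, we find
$$|w_{k+1}|-2\le\sum_{s\le k}\mathbb E\delta_s\le2R+\frac{|w_{k+1}|}e+\sum_{s\le k}\beta_s.\tag{15}$$

We claim that $|w_k|\le8R$ for all $k\le K$. This holds for $k=0$. If it holds for $k$, then (8) gives $|w_{k+1}|\le8R+2\le10R$, so the sum in (13) is at most $R$. Then (15) gives $(1-1/e)|w_{k+1}|\le5R$, and hence $|w_{k+1}|\le8R$.

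Consequently $\sum_{s<K}\beta_s\le R$ and $\sum_{s<K}\mathbb E\delta_s\le6R$. We may thus fix $k<K$ with
$$\mathbb E\delta_k+\beta_k\le\mu.\tag{16}$$
Let $v=z_{k+1}-z_k$. By (11), $D(z_{k+1},z_k)\le\mu$.

**Part 4. The center barely moves along $r_0,\dots,r_k$.** We prove that
$$\Big(\sum_{s\le k}\langle r_s,v\rangle^2\Big)^{1/2}\le\frac{2\lambda\mu}\eta.\tag{17}$$
For the newest direction, Lemma 2.2(a) with $w=w_{k+1}$ gives
$$|\langle r_k,v\rangle|\le\sqrt{2\mu\beta_k}/\eta\le\sqrt2\,\mu/\eta.$$

For the others, let $V=\mathbb E_k\psi_{k+1}-\psi_k=\mathbb E_k\delta_k-\mathbb E_k\alpha_k$. Both terms in the last difference are nonnegative, so $\mathbb E|V|\le\mu$ by (12) and (16).

We also need a crude bound on the second moment of $V$. By (9) and Lemma 2.2(c), $\|b_s\|^2\le8R$. By (3), the Gaussian term of each $F_j$ is then bounded in absolute value by
$$\tfrac15\|\xi\|_1\|u-z_0\|\le D(u,z_0)+\tfrac1{50}\|\xi\|_1^2.$$
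Using $w_j\ge w_0$ for the lower bound, and $u^*$ with (14) for the upper bound, we get
$$-\tfrac1{50}\|\xi\|_1^2\le\psi_j\le6R+\tfrac1{50}\|\xi\|_1^2\qquad(j\le K).$$
Since $\mathbb E\|\xi\|_1^4\le3K^4$, it follows that $(\mathbb EV^2)^{1/2}\le6R+K^2\le\mu K^3$.

If $k\ge1$, take a unit vector $(p_s)_{s<k}$ and put $\zeta=\sum_{s<k}p_s\xi_s$. This is a standard Gaussian variable that does not depend on $\xi_k$. By (7) and integration by parts,
$$\mathbb E[\zeta V]=\mathbb E[\zeta(\psi_{k+1}-\psi_k)]=-\eta\sum_{s<k}p_s\langle r_s,v\rangle .$$
Now $|\zeta|\le\lambda+(|\zeta|-\lambda)_+$ and $\mathbb E(|\zeta|-\lambda)_+^2\le e^{-\lambda^2/2}=K^{-6}$. Cauchy–Schwarz gives $|\mathbb E[\zeta V]|\le(\lambda+1)\mu$. Taking the supremum over $p$ and using $\lambda\ge1+\sqrt2$ proves (17).

**Part 5. The contradiction.** Write $\hat D=D(\hat z_k,z_k)$. From (10), (17) and the definition of $\tau$,
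$$|\langle Jd_k,v\rangle|\le\frac{4\lambda\mu\sqrt{\hat D}}\eta=\frac{\sqrt{\mu\hat D}}\tau\le\frac{\mu+\hat D}{2\tau}.$$
From (3), Lemma 2.2(b) and $1/\tau=60\lambda\Lambda\sqrt{R\mu}$,
$$|\langle Jo_k,v\rangle|\le2\Lambda\hat D\sqrt{2\mu}\le\frac{\hat D}{2\tau}.$$
Substituting in (5) gives
$$\ell_k(z_{k+1})\le\frac{\mu-\hat D}\tau+\frac{\mu+2\hat D}{2\tau}=\frac{3\mu}{2\tau}<\theta .$$
But $z_{k+1}$ is a mean of points of $C_{k+1}$, so $\ell_k(z_{k+1})\ge\theta$. This contradiction proves (a).

**Part 6. The estimates.** Let $\bar\ell=\sum_s\pi_s\ell_s$. The functions $\mathcal G(\cdot,u)$ and $D_\gamma(u,\cdot)$ are convex, so Lemma 2.1 gives
$$\mathcal G(\tilde z,u)+D_\gamma(u,\tilde z)\le\bar\ell(u)\qquad(u\in\operatorname{dom}G).$$
This proves (b) and shows that $\bar\ell(z_s)\ge0$.

For (c), let $1/t=\max\{1,2D(u,z_0)/R\}$. By convexity, $(1-t)z_s+tu\in B$. Since $\bar\ell$ is affine and $\bar\ell(z_s)\ge0$, we conclude that $t\bar\ell(u)\le\theta$. ∎

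### C Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** Suppose $2^jD_Y(y_s,y^{(j)})\le\Theta$, as is true for $j=0$. In stage $j$, the divergence of $z_s$ from the starting point is then at most $2\Theta=R/2$. Proposition 3.1(b) with $u=z_s$ gives the same bound for $j+1$. Hence Proposition 3.1(c) applies in every stage. For $u=(x,y)\in U$ it yields
$$\mathcal G(z^{(j+1)},u)+\gamma D_Y(y,y^{(j+1)})\le\gamma\Theta2^{-j-1}+\tfrac\gamma4D_Y(y,y^{(j)}).$$
Multiply by $4^j$ and sum. The divergences telescope, leaving
$$\sum_{j<M}4^j\mathcal G(z^{(j+1)},u)\le\tfrac12\gamma\Theta(2^M-1)+\tfrac14\gamma\Theta\le\gamma\Theta2^{M-1}.$$
Convexity and $\sum_{j<M}4^j\ge4^{M-1}$ give $\mathcal G(\tilde z,u)\le2\gamma\Theta2^{-M}\le\epsilon$.

By (6), stage $j$ takes $O(\Gamma(L\Theta2^{j/2}/\gamma))$ iterations. Sum over $j<M$ and use $2^{M-1}<2\gamma\Theta/\epsilon$. The case $\gamma=\gamma_g$ is identical, since the weights $P=2^j$, $Q=1$ are also admissible. ∎

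**Proposition 4.2.** The weights of stage $j$ are admissible, and $D=(R/\Theta_j)\mathcal D$. If $\mathcal D(z_s,z^{(j)})\le\Theta_j$, then $z_s\in B$. Proposition 3.1(b) then gives $\mathcal D(z_s,z^{(j+1)})\le\theta/\gamma_0\le\Theta_{j+1}$.

Since $\Lambda R^2\le\kappa R\gamma_0\Theta_j$, (6) shows that the stage takes $O(\Gamma(\kappa R))$ iterations. The stages with $\Theta_j\ge1$ cost $O(\Gamma(\kappa\Theta))$ in total. At most $1+\log_2(1/\epsilon)$ further stages are run, and each costs $O(\Gamma(\kappa))$. ∎

### D Proof of Proposition 4.3

The notation of this appendix is independent of Appendix B, and unmarked norms are Euclidean. Let $N\ge4$ be the largest power of two with $16N^{3/2}\le\kappa$. Put
$$r=4N,\qquad \sigma^2=8N^2,\qquad \beta=(6N)^{-3}.$$

**Part 1. The instances.** Let $n=2r$, $x=(x^+,x^-)$ and $p=\sqrt{2r}(x^+-x^-)$. Let $x_0$ be uniform. Define $g(x)=\frac12\|p\|^2$ on the set where $x^++x^-=\mathbf 1/r$ and $x\ge x_0/2$, and $g=+\infty$ elsewhere. On this set $g(x)=n\|x-x_0\|^2$ and $1/x_j\le2n$. Hence $g-H$ is convex.

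The dual variable is described by $q=(q^1,q^2)\in\mathbb R^r\times\mathbb R^r$.

- In the Euclidean case, $y=q$ and $y_0=0$.
- In the simplex case, $m=4r$, $y=(y^{1+},y^{1-},y^{2+},y^{2-})$, $q^i=2\sqrt r(y^{i+}-y^{i-})$, and $y_0$ is uniform. The domain of $h^*$ is given by $y^{i+}+y^{i-}=\mathbf 1/(2r)$ and $y\ge y_0/2$. On it, $\frac12\|q\|^2=m\|y-y_0\|^2$.

In both cases set
$$h^*(y)=\tfrac12\|q\|^2+f_1(q^1)+f_2(q^2),$$
with finite convex functions $f_1,f_2$ to be chosen. Then $h^*-\phi_Y$ is convex.

Let $W$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$, which exists because $r$ is a power of two. Define $A$ by $\langle y,Ax\rangle=\sigma\langle q^1-q^2,Wp\rangle$. Its entries have size $\sigma\sqrt{8r}=16N^{3/2}$ in the simplex case. Its columns have norm $2\sigma\sqrt r$ in the Euclidean case. So (H4) holds with $L=\kappa$.

The vector $p$ ranges over the cube $\|p\|_\infty\le(2r)^{-1/2}$. For $\|q^1\|,\|q^2\|\le\beta$ all box constraints are inactive. There the convex dual objective $h^*(y)+g^*(-A^\top y)$ equals
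$$\Psi(q)=\Psi_0(q)+f_1(q^1)+f_2(q^2),\qquad \Psi_0(q)=\tfrac12\|q\|^2+\tfrac{\sigma^2}2\|q^1-q^2\|^2 .$$
We will keep the minimizer of $\Psi$ in the interior of this region, so that it represents $y_s$. Relative entropy is at most the $\chi^2$ divergence, so $\mathcal D(z_s,z_0)\le\frac12\|p\|^2+\frac12\|q\|^2\le1$.

A proximal call separates into two blocks. Block $i$ returns the unique minimizer of $f_i$ plus a function determined by the query. An answer therefore remains valid if we later increase $f_i$ without changing its value at that answer.

**Part 2. The invariant.** We say that the construction is *at scale $\rho$* if there are a point $c=(c^1,c^2)$ and affine functions $l_1,l_2$ such that, for $i=1,2$:

1. $\nabla l_i=-\nabla_{q^i}\Psi_0(c)$;
2. $\frac12\|v\|^2\le(f_i-l_i)(c^i+v)\le18N^2\rho\|v\|$ whenever $\|v\|\le\rho$;
3. no previous answer of block $i$ lies in the open ball of radius $\rho$ around $c^i$.

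The first two conditions imply that $c$ minimizes $\Psi$. We start at scale $\beta$ with $f_i=\frac12\|\cdot\|^2$, $c=0$ and $l_i=0$. We now show how to answer $N-2$ calls and pass from scale $\rho$ to scale $\rho'=\beta\rho$, with nested balls.

**Part 3. Answering the calls.** Set $\omega_N=\rho'$ and $m_N=0$. For $k=N,\dots,1$ define
$$\omega_{k-1}=\omega_k+(m_k+2\omega_k)/\sigma^2,\qquad m_{k-1}=m_k+2\omega_k+2\omega_{k-1}.\tag{18}$$
The $\omega_k$ grow as $k$ decreases, so $m_k\le4(N-k)\omega_k$. Hence $\omega_{k-1}\le(1+\frac1{2N})\omega_k$, and
$$\rho'\le\omega_k\le2\rho',\qquad 0\le m_k\le8N\rho'.\tag{19}$$

Orthonormal vectors $e_1,\dots,e_N$ will be chosen one at a time. They define the *links*
$$t_0(v)=\langle e_1,v\rangle-\omega_0,\qquad t_k(v)=\langle e_{k+1}-e_k,v\rangle\quad(1\le k<N).$$
Link $k$ belongs to block $i(k)$, where $i(k)=1$ for even $k$ and $i(k)=2$ for odd $k$.

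Let $s=3\sqrt N\rho'$. Let $\chi_i(v)$ be the sum of two terms. The first equals $\frac12\|v\|^2$ for $\|v\|\le s$ and $s\|v\|-s^2/2$ otherwise. The second is $8N\rho'\sum|t_k(v)|$, summed over the links inserted so far in block $i$. For $\|v\|\le\rho$,
$$0\le\chi_i(v)\le11N^2\rho\rho'<\rho^2/4 .$$

Inside the ball of radius $\rho$ around $c^i$, replace the function $f_i$ of scale $\rho$ by
$$\max\{f_i,\ l_i+\rho^2/4+\chi_i(\cdot-c^i)\},\tag{20}$$
and leave it unchanged outside. By condition 2, nothing changes near the boundary sphere. The new function is thus locally convex, and hence convex. By condition 3, answers given at earlier scales remain valid.

Choose $e_1$ arbitrarily and insert link 0. Below, answers of block $i$ are measured from $c^i$. For $k=1,\dots,N-2$, treat the $k$-th call in this order:

- Compute the answer of block $i(k+1)$.
- Choose $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to all answers computed at this scale.
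- Insert link $k$, and then compute the answer of block $i(k)$.

Finally, choose $e_N$ in the same way and insert link $N-1$. The dimension $r=4N$ leaves room for these choices.

When link $k\ge1$ is inserted, both $e_k$ and $e_{k+1}$ are orthogonal to all earlier answers of block $i(k)$ at this scale. The link vanishes at those answers, so they remain valid.

**Part 4. The next scale.** Define $v^1,v^2$ in the span of the $e_k$ as follows. The $e_k$-coordinate is $\omega_{k-1}$ in block $i(k-1)$ and $\omega_k$ in block $i(k)$. Every link vanishes at the vector of its block. By (19), $\|v^i\|+\rho'\le s$.

For $\|v\|\le s$, condition 2 gives $(f_i-l_i)(c^i+v)\le18N^2\rho s\le\rho^2/4$. So the second expression attains the maximum in (20) there. Near $(v^1,v^2)$, the new objective $\Psi(c+u)$ is therefore a constant plus
$$\|u\|^2+\tfrac{\sigma^2}2\|u^1-u^2\|^2+8N\rho'\sum_{k<N}|t_k(u^{i(k)})| .$$

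At $(v^1,v^2)$, the derivatives of the quadratic part along $e_k$ in blocks $i(k-1)$ and $i(k)$ are, by (18),
$$2\omega_{k-1}+\sigma^2(\omega_{k-1}-\omega_k)=m_{k-1},\qquad 2\omega_k-\sigma^2(\omega_{k-1}-\omega_k)=-m_k .$$
Its gradient is thus $\sum_{k<N}m_k\nabla t_k$. By (19), a subgradient of the last sum cancels it. Hence $c'=c+(v^1,v^2)$ minimizes the new objective.

Let $l_i'$ be the affine function that touches the new $f_i$ at $(c')^i$ with slope $-\nabla_{q^i}\Psi_0(c')$. This slope is a subgradient, by optimality. On $\|v\|\le s$, the function $\chi_i$ is 1-strongly convex and $9N^2\rho'$-Lipschitz. This proves conditions 1 and 2 at scale $\rho'$.

All answers at the present scale are orthogonal to $e_N$, while $\langle e_N,v^i\rangle\ge\rho'$. Older answers lie outside the previous balls, which contain the new ones. This proves condition 3.

**Part 5. Conclusion.** Repeat the construction $S=\lceil T/(N-2)\rceil\le2T/N+1$ times, adding dummy calls if needed. The output is determined before the last vector $e_N$ is chosen. Let $\tilde q$ be its dual part in the coordinates $q$, and choose this $e_N$ orthogonal also to $\tilde q^1-c^1$. The final minimizer is then at distance at least $\beta^{S+1}$ from $\tilde q$.

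In the Euclidean case directly, and in the simplex case by Pinsker's inequality,
$$\mathcal D(z_s,\tilde z)\ge\frac{\beta^{2S+2}}{8r}\ge\beta^{2S+3}\ge(6N)^{-15-12T/N}.$$
Since $6N\le\kappa$ and $N\ge\frac12(\kappa/16)^{2/3}$, the right side is at least $\kappa^{-15-160T/\kappa^{2/3}}$. ∎
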